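\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Active Regression with Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active linear regression we see a matrix $X\in\R^{n\times d}$, read a few entries of an arbitrary vector $y$, and must fit all of $y$ within a factor $1+\eps$ of the least squares optimum in expectation. Chen and Price showed that $O(d/\eps)$ randomly chosen labels suffice, while deterministic algorithms need $\Omega(n)$. We determine how much randomness is needed. An algorithm with $N$ equally likely seeds can use
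\[
(1+o(1))\cdot\frac{\big(\sqrt d+\sqrt{n/N}\big)^2}{\eps}
\]
labels as $\eps\to0$. For large $n$ and $N$, this is optimal among weighted least squares estimators, including the leading constant, and is within a factor $4+o(1)$ of optimal among all adaptive algorithms. In particular, $\log_2(n/d)\pm O(1)$ random bits are necessary and sufficient for $O(d/\eps)$ labels, independently of $\eps$. We attain the tradeoff up to a constant factor in polynomial time, and give a semidefinite program that approximates it for each individual matrix.
\end{abstract}

\section{Introduction}

We study the randomness complexity of fitting a linear model from few labels. An algorithm is given $X\in\R^{n\times d}$ of rank $d$ and may read entries of an unknown $y\in\R^n$. Let $\beta^*$ minimize $\|X\beta-y\|_2^2$, and let $\OPT$ be the minimum value. The algorithm has \emph{error} $\eps$ if its output $\wt\beta$ satisfies
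\begin{equation}\label{eq:goal}
\E\big[\|X\wt\beta-X\beta^*\|_2^2\big]\le\eps\cdot\OPT\qquad\text{for every }y\in\R^n.
\end{equation}

Chen and Price \cite{CP} achieved \eqref{eq:goal} with $O(d/\eps)$ labels, using the randomized sparsifier of Lee and Sun \cite{LS}. They point out that the deterministic sparsifier of Batson, Spielman and Srivastava \cite{BSS} cannot take its place, because an adversary can put all of the noise on a predictable sample. Their algorithm makes a fresh random draw for every label. We ask how unpredictable the sample really has to be.

\paragraph{Labels versus Random Bits.}
An algorithm with $r$ random bits has $N=2^r$ equally likely seeds. Ours have the following simple form. A \emph{sample} is a nonnegative diagonal $n\times n$ matrix $W$ with $X^\top WX$ invertible, and its \emph{size} is the number of its nonzero entries. From $X$ alone we compute a \emph{list} of samples $W_1,\dots,W_N$. We then draw a seed $\omega\in[N]$ uniformly and output the weighted empirical risk minimizer (ERM)
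\[
\wt\beta_\omega=\argmin_\beta\sum_{i=1}^nW_\omega(i,i)\cdot\big((X\beta)_i-y_i\big)^2.
\]
The error of the list is the error of this algorithm. Note that $y$ may depend on the entire list.

\begin{theorem}\label{thm:efficient}
Given $X$, $N\ge1$ and $\eps\in(0,1]$, a deterministic algorithm running in time $\mathrm{poly}(n,N,1/\eps)$ finds a list of $N$ samples with error $\eps$, each of size $O\big((d+n/N)/\eps\big)$.
\end{theorem}

Thus $\lceil\log_2(n/d)\rceil$ bits suffice for $O(d/\eps)$ labels, which is no more than it takes to name one random row. The only tool is the deterministic sparsifier of \cite{BSS}, applied to all $N$ regression problems at once. Up to constants, no algorithm does better.

\begin{theorem}\label{thm:lower}
Let $d$ divide $n$. There is an $n\times d$ matrix $X$ such that the following holds for every algorithm that has $N$ seeds and reads at most $m<n$ labels.
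\begin{enumerate}
\item If it has error $\eps$, then $\eps\ge(\frac1m-\frac1n)\cdot\max\{d,n/N\}$, even if its queries are adaptive.
\item Suppose it is non-adaptive, $m\le n/4$, and for every $y$ it achieves $\|X\wt\beta-X\beta^*\|_2^2\le\eps\cdot\OPT$ with probability at least $0.9$. Then $\eps\ge10^{-4}\cdot n/(mN)$.
\end{enumerate}
\end{theorem}

By the first part, reading $O(d/\eps)\le n/2$ labels requires $\log_2(n/d)-O(1)$ bits. The second part shows that for non-adaptive algorithms this cost is not caused by a few unlucky seeds. We also obtain the whole tradeoff, starting from zero bits: up to an overall constant, each random bit halves the error until there are $\log_2(n/d)$ of them.

\begin{corollary}\label{cor:tradeoff}
There is a constant $C$ such that for $d$ dividing $n$, $Cd\le m\le n/2$ and $N\ge1$, the best error achievable on every $n\times d$ matrix with $m$ labels and $N$ seeds is $\Theta\big(\frac dm+\frac n{mN}\big)$.
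\end{corollary}

\paragraph{The Optimal Constant.}
Our main result identifies how the two costs $d$ and $n/N$ combine: their square roots add.

\begin{theorem}\label{thm:sharp}
For any $X$, $N\ge1$ and $\eps\in(0,1]$, there is a list of $N$ samples with error $\eps$, each of size at most
\[
\big(1+O(\eps^{1/4})\big)\cdot\frac{\big(\sqrt d+\sqrt{n/N}\big)^2}{\eps}.
\]
The implied constant is absolute.
\end{theorem}

\begin{theorem}\label{thm:sharplower}
For any $\eta>0$ there is a $C$ with the following property. Let $\eps\le1/C$ and $N\ge C/\eps$, and let $n/d$ be an integer at least $\eps^{-C}$. For the matrix of Theorem~\ref{thm:lower}, every list of $N$ samples with error $\eps$ has average size at least
\[
(1-\eta)\cdot\frac{\big(\sqrt d+\sqrt{n/N}\big)^2}{\eps}.
\]
\end{theorem}

For example, with exactly $\log_2(n/d)$ bits the weighted ERM needs $(4+o(1))d/\eps$ labels, and with $j$ additional bits it needs $\big((1+2^{-j/2})^2+o(1)\big)d/\eps$.

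Some lower bounds on $N$ and $n$ are needed in Theorem~\ref{thm:sharplower}. If $N\le1/\eps$, the formula exceeds $n$. If $X=\one$ and $n=N=q^2+q+1$, the lines of a projective plane of order $q$ have size $m=q+1$ and error below $1/m$, which beats the formula by a factor of $4$.

Two questions remain open. Theorem~\ref{thm:sharp} is an existence result; the average size in our polynomial time construction is larger by a factor of at most $2+o(1)$. Also, Theorem~\ref{thm:sharplower} concerns the weighted ERM. For arbitrary algorithms in the same range of parameters, Theorem~\ref{thm:lower} matches Theorem~\ref{thm:sharp} when $Nd/n$ tends to $0$ or $\infty$, and leaves a factor of at most $4+o(1)$ in between.

\paragraph{Individual Matrices.}
A particular matrix may need much less randomness than the worst one, for instance when most of its rows are nearly zero. Define
\begin{equation}\label{eq:sdp}
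\Lambda(X,N,\eps)=\min\Big\{\sum_{i=1}^np_i\ :\ p\in[0,1]^n,\ \ \sum_{i=1}^n\frac{(1-p_i)^2}{1+Np_i}\,x_ix_i^\top\preceq2\eps\cdot X^\top X\Big\},
\end{equation}
where $x_i$ is the $i$th row of $X$. Each coefficient is a square divided by a linear function, so this can be written as a semidefinite program. It determines the non-adaptive label complexity of $X$, up to constant factors in the size and the error and an additive $O(d/\eps)$.

\begin{theorem}\label{thm:instance}
For any $X$, $N$ and $\eps\le1/100$:
\begin{enumerate}
\item Every non-adaptive algorithm with $N$ seeds and error $\eps$ on $X$ reads at least $\Lambda(X,N,\eps)$ labels on average.
\item From any feasible $p$ in \eqref{eq:sdp}, one can compute in deterministic polynomial time a list of $N$ samples with error $100\eps$ and average size $O(\sum_ip_i+d/\eps)$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

\paragraph{Linear regression.}
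Leverage score sampling uses $O(d\log d+d/\eps)$ labels for constant success probability (see \cite{Mah}), and \cite{CP} removed the logarithm. Dolbeault and Chkifa \cite{DC} improved the constant, reaching $(1+o(1))d/\eps$ labels with a weighted ERM. We refer to \cite{KU} for a recent survey. These works place no limit on randomness. At the other extreme, Boutsidis, Drineas and Magdon-Ismail \cite{BDM13} showed that $m$ rows chosen deterministically without seeing $y$ give approximation ratio $\Theta(n/m)$. We are not aware of earlier work on the range in between.

A general tool gives part of Theorem~\ref{thm:efficient}. The squared error of a fixed sample is a positive semidefinite form in $y$. Applying the sparsification theorem of \cite{CHS} to the distribution of \cite{CP} therefore leaves $O(n)$ samples, with unequal probabilities. This is a factor $d$ more than necessary, and it starts from exponentially many samples.

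\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & \# labels & Randomness\\ \hline
Deterministic \cite{BDM13} & $\Theta(n)$ & none\\ \hline
Leverage scores \cite{Mah} & $O(d\log d+d/\eps)$ & one draw per label\\ \hline
Chen and Price \cite{CP} & $O(d/\eps)$ & one draw per label\\ \hline
Dolbeault and Chkifa \cite{DC} & $(1+o(1))d/\eps$ & one draw per label\\ \hline
Theorem~\ref{thm:efficient} & $O(d/\eps)$ & $\lceil\log_2(n/d)\rceil$ bits in total\\ \hline
Theorem~\ref{thm:sharp} & $(1+o(1))(\sqrt d+\sqrt{n/2^r})^2/\eps$ & $r$ bits in total\\ \hline
\end{tabular}
\caption{Labels and randomness for active regression with small $\eps$.}
\end{table}

\paragraph{Samplers and expanders.}
For $X=\one$ the task is to estimate a mean, and a list is a weighted bipartite expander. In that case Theorem~\ref{thm:efficient} with $N=n$ is the expander sampler of Goldreich and Wigderson \cite{GW}. Randomness lower bounds for samplers appear in \cite{CEG,RT}. Our constant then becomes the Ramanujan bound for biregular graphs of large degree, which is attained in \cite{MSS1} and is optimal by \cite{FL}. Theorem~\ref{thm:sharp} shows that an analogous bound is attainable for every matrix $X$. Theorem~\ref{thm:sharplower} is an Alon--Boppana argument; see \cite{Hoory,ST} for earlier versions with irregular degrees or weights.

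\paragraph{Interlacing families.}
The proof of Theorem~\ref{thm:sharp} uses the method that Marcus, Spielman and Srivastava \cite{MSS2} developed for the Kadison--Singer problem. We take from them the mixed characteristic polynomial, the multivariate barrier argument, and the device of giving each part of a partition its own copy of $\R^d$. Polynomial time algorithms for Kadison--Singer partitions have recently appeared (e.g., \cite{JSS}); we do not know whether they yield our constant.

\paragraph{Organization.}
Section~\ref{sec:overview} defines well-balanced lists and sketches the proofs, and Section~\ref{sec:notation} collects notation and tools. Section~\ref{sec:recovery} shows that well-balanced lists have small error. We construct them efficiently in Section~\ref{sec:bss} and with the optimal constant in Section~\ref{sec:sharp}. Section~\ref{sec:instance} treats individual matrices, and Section~\ref{sec:lower} proves the worst case lower bounds.

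\section{Proof Overview}\label{sec:overview}

After a change of basis, $X^\top X=I$. Write $y=X\beta^*+g$, where $X^\top g=0$, and let $\|h\|_W^2=h^\top Wh$.

\paragraph{All seeds at once.}
Sparsifying the span of $X$ and $g$ would give a good sample, but $g$ is unknown. Sparsifying over every possible $g$ is a problem of dimension $n$, which needs $n$ rows. However, \emph{all seeds face the same $g$}. So we give each seed its own parameter $\beta_\omega$ and consider the single quadratic form
\begin{equation}\label{eq:lift}
(g,\beta_1,\dots,\beta_N)\ \mapsto\ \frac1N\sum_{\omega=1}^N\sum_{i=1}^n\big(g_i-\ip{x_i}{\beta_\omega}\big)^2 .
\end{equation}
It has one term for each pair of a seed and a row, and at most $n+Nd$ variables. A sparsifier of accuracy $\sqrt\eps$ keeps $O((n+Nd)/\eps)$ terms, and the terms belonging to $\omega$ form the sample $W_\omega$. The cost of not knowing $g$ is paid once and shared among the seeds.

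\paragraph{Well-balanced lists.}
A one-sided inequality turns out to be enough. It plays the role of the well-balanced sampling procedures of \cite{CP}.

\begin{definition}\label{def:balanced}
Nonnegative diagonal matrices $W_1,\dots,W_N$ form an \emph{$\eps$-well-balanced list} if there is a $c>0$ such that, for all $g$ with $X^\top g=0$ and all $\beta_1,\dots,\beta_N\in\R^d$,
\begin{equation}\label{eq:balanced}
\E_\omega\big[\|g-X\beta_\omega\|_{W_\omega}^2-\|g\|_{W_\omega}^2\big]\ \ge\ c\cdot\Big(\E_\omega\|\beta_\omega\|_2^2-4\eps\|g\|_2^2\Big).
\end{equation}
\end{definition}

When $\beta_\omega$ is twice the error of the ERM, $g-X\beta_\omega$ is a reflection of $g$ in the norm $\|\cdot\|_{W_\omega}$. The left side then vanishes, and we get error $\eps$.

\paragraph{The optimal constant.}
We send row $i$ to a prescribed number $k_i$ of seeds, where $k_i$ is an affine function of its leverage score. Then \eqref{eq:balanced} becomes a lower bound on one sum of independent rank one matrices. This matters because interlacing families control only one end of the spectrum. The part of the sum that involves only $g$ is deterministic, so we can eliminate it exactly from the expected characteristic polynomial. What remains for row $i$ is one large operator $1-c\,\partial_i$ and $k_i-1$ small operators $1+\partial_i/k_i$. We follow them with a barrier that moves up for the first and down for the others.

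\paragraph{Lower bounds.}
A seed cannot tell a change of the signal from a change confined to the rows it reads. Superposing such changes for all seeds gives the constant probability bound and the program \eqref{eq:sdp}. For the sharp constant we view a list as a random walk between rows and seeds, and use the square roots of its transition probabilities as noise.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. Throughout, $X^\top X=I$, and $\ell_i=\|x_i\|^2$ are the leverage scores, so $\sum_i\ell_i=d$. The seed $\omega$ is uniform in $[N]$. A tuple $\boldsymbol\beta=(\beta_1,\dots,\beta_N)$ has norm $\|\boldsymbol\beta\|^2=\E_\omega\|\beta_\omega\|^2$. On a Euclidean space we identify linear functionals with vectors, and quadratic forms with symmetric operators.

We use three forms of deterministic sparsification.

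\begin{theorem}\label{thm:sparsify}
Let $u_1,\dots,u_M\in\R^D$ and $Q=\sum_eu_eu_e^\top$. In each case below, one can find weights $w_e\ge0$ in deterministic polynomial time such that $Q_w=\sum_ew_eu_eu_e^\top$ has the stated property.
\begin{enumerate}
\item \cite{BSS} If $Q=I$ and $t>1$: at most $\lceil tD\rceil$ weights are nonzero, and $\|Q_w-I\|\le2\sqrt t/(t+1)$.
\item \cite{BDM14} If $Q=I$ and $D<k\le M$: at most $k$ weights are nonzero, $Q_w\succeq(1-\sqrt{D/k})^2I$, and every $w_e\le(1+\sqrt{M/k})^2$.
\item \cite{CNW} If $Q\preceq I$, $\Tr Q\le k$, $k\ge1$ and $\gamma\in(0,1)$: $O(k/\gamma^2)$ weights are nonzero, and $\|Q_w-Q\|\le\gamma$.
\end{enumerate}
\end{theorem}

\section{Recovery Guarantee for Well-Balanced Lists}\label{sec:recovery}

\begin{lemma}\label{lem:recovery}
An $\eps$-well-balanced list consists of samples and has error $\eps$.
\end{lemma}

\begin{proof}
Taking $g=0$ and only one nonzero $\beta_\omega$ in \eqref{eq:balanced} shows that $X^\top W_\omega X\succeq cI$ for each $\omega$.

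Given $y$, let $g=y-X\beta^*$ and $h_\omega=\wt\beta_\omega-\beta^*$. The normal equations say that $X^\top W_\omega(g-Xh_\omega)=0$. Hence
\[
\|g-2Xh_\omega\|_{W_\omega}^2-\|g\|_{W_\omega}^2=-4h_\omega^\top X^\top W_\omega(g-Xh_\omega)=0.
\]
Now \eqref{eq:balanced} with $\beta_\omega=2h_\omega$ gives $\E_\omega\|h_\omega\|^2\le\eps\|g\|^2$, which is \eqref{eq:goal}.
\end{proof}

We will also discard large samples from a list. If we keep $N$ out of $N'$ samples, the error grows by a factor of at most $N'/N$, because each sample contributes a nonnegative term to \eqref{eq:goal}.

\section{A Polynomial Time Construction}\label{sec:bss}

\begin{lemma}\label{lem:bss}
For any $N$ and $\eps>0$, one can find in deterministic polynomial time an $\eps$-well-balanced list of average size at most $4(1+\sqrt\eps)^2(d+n/N)/\eps$.
\end{lemma}

\begin{proof}
Consider the space of pairs $(g,\boldsymbol\beta)$ with $X^\top g=0$ and squared norm $\|g\|^2+\|\boldsymbol\beta\|^2$. Its dimension is $D=n-d+Nd$. Define the functionals
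\[
u_{i,\omega}(g,\boldsymbol\beta)=N^{-1/2}\big(g_i-\ip{x_i}{\beta_\omega}\big).
\]
The sum of their squares is \eqref{eq:lift}, which equals $\|g\|^2+\|\boldsymbol\beta\|^2$. So $\sum u_{i,\omega}u_{i,\omega}^\top=I$.

Apply Theorem~\ref{thm:sparsify}(1) with $\sqrt t=2+2/\sqrt\eps$, and let $W_\omega(i,i)$ be the weight of $u_{i,\omega}$. The total size is at most $\lceil tD\rceil\le t(n+Nd)$, as required. The accuracy $\gamma=2\sqrt t/(t+1)$ satisfies
\[
\frac\gamma{1-\gamma}=\frac{2\sqrt t}{(\sqrt t-1)^2}\le\frac2{\sqrt t-2}=\sqrt\eps.
\]
The vectors $(g,0)$ and $(0,\boldsymbol\beta)$ are orthogonal, so the left side of \eqref{eq:balanced} is
\begin{align*}
\E_\omega\big[\|X\beta_\omega\|_{W_\omega}^2-2g^\top W_\omega X\beta_\omega\big]
&\ge(1-\gamma)\|\boldsymbol\beta\|^2-2\gamma\|g\|\|\boldsymbol\beta\|\\
&\ge(1-\gamma)\big(\|\boldsymbol\beta\|^2-2\sqrt\eps\|g\|\|\boldsymbol\beta\|\big)
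\ge\frac{1-\gamma}2\big(\|\boldsymbol\beta\|^2-4\eps\|g\|^2\big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Apply Lemma~\ref{lem:bss} with $2N$ seeds and error $\eps/2$, and keep the $N$ smallest samples. Each has at most twice the average size. By Lemma~\ref{lem:recovery} the resulting list has error $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The lower bound is Theorem~\ref{thm:lower}(1). For the upper bound, let $C_0$ be the constant in Theorem~\ref{thm:efficient} and take $C=8C_0$. If $m\ge C_0(d+n/N)$, that theorem applies directly.

Otherwise $k=\lfloor mN/(2C_0)\rfloor$ lies in $[4d,n]$. Theorem~\ref{thm:sparsify}(2) gives a sample $S$ of size at most $k$ with $X^\top SX\succeq I/4$ and entries at most $4n/k$. Apply Theorem~\ref{thm:efficient} with $\eps=1$ to the at most $k$ remaining rows of the problem $(S^{1/2}X,S^{1/2}y)$. Each sample has size at most $C_0(d+k/N)\le m$.

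Let $\beta_S$ be the ERM for $S$, and $g=y-X\beta^*$. Both $\|X(\beta_S-\beta^*)\|_S^2$ and $\E_\omega\|X(\wt\beta_\omega-\beta_S)\|_S^2$ are at most $\|g\|_S^2$. Therefore $\E_\omega\|\wt\beta_\omega-\beta^*\|^2\le16\|g\|_S^2\le64(n/k)\cdot\OPT$.
\end{proof}

\section{Lists with the Optimal Constant}\label{sec:sharp}

Given positive integers $k_1,\dots,k_n$, an \emph{assignment} chooses seeds $\omega(i,1),\dots,\omega(i,k_i)\in[N]$ for each row $i$. Its weights are
\[
W_\omega(i,i)=\frac N{k_i}\cdot\#\{j:\omega(i,j)=\omega\}.
\]
Every assignment has $\E_\omega W_\omega=I$. The main result of this section is the following. We state it for a general matrix $V$, because we will add a column to $X$ to control the sizes of the samples.

\begin{lemma}\label{lem:assign}
Let $V\in\R^{n\times D}$ have rows $v_i$ and $\|V\|\le1$. Let $a,r\in(0,1)$ and $s>0$, and suppose that
\[
k_i\ge\frac1a\Big(\frac{N\|v_i\|^2}s+\frac1r\Big)\qquad\text{for all }i.
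\]
Then there is an assignment such that, for all $g\in\R^n$ and all $\beta_1,\dots,\beta_N\in\R^D$ with $\E_\omega\beta_\omega=0$,
\[
\E_\omega\|g-V\beta_\omega\|_{W_\omega}^2\ \ge\ (1-a)\|g\|^2+\E_\omega\|V\beta_\omega\|^2-(s+r+a)\|\boldsymbol\beta\|^2 .
\]
\end{lemma}

We set up the barrier argument in Section~\ref{sec:barrier}, prove Lemma~\ref{lem:assign} in Section~\ref{sec:assign}, and deduce Theorem~\ref{thm:sharp} in Section~\ref{sec:sharpproof}.

\subsection{Interlacing Families and Barriers}\label{sec:barrier}

\begin{theorem}[\cite{MSS2}, Section 4]\label{thm:mss}
Let $u_1,\dots,u_M$ be independent random vectors with finite support, and let $C$ be a symmetric matrix. Then
\[
F(t):=\E\det\Big(tI+C+\sum_eu_eu_e^\top\Big)=\prod_e(1+\partial_{z_e})\det\Big(tI+C+\sum_ez_e\E[u_eu_e^\top]\Big)\Big|_{z=0}.
\]
If $F(t)>0$ for all $t\ge0$, then $C+\sum_eu_eu_e^\top\succeq0$ for some outcome.
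\end{theorem}

In \cite{MSS2} the identity is proved for $C=0$, and the characteristic polynomials of the outcomes are shown to form an interlacing family. To include $C$, add a multiple of $I$ and write the result as a sum of deterministic rank one terms. Having a common interlacing is preserved under reflection of the real line. So some outcome has its smallest eigenvalue at least the smallest root of the expected characteristic polynomial, which gives the last sentence.

A real polynomial $p(z_1,\dots,z_n)$ is \emph{real stable} if it has no zero with all imaginary parts positive. A nonzero polynomial $\det(C+\sum_iz_iB_i)$ with $C$ symmetric and $B_i\succeq0$ is real stable, and the operators $1+c\,\partial_j$ with $c\in\R$ preserve real stability. A point $z$ is \emph{above the roots} of $p$ if $p>0$ on $z+\R_{\ge0}^n$. On the set of such points, each barrier function $\Phi_p^i=\partial_ip/p$ of a real stable $p$ is nonnegative, and is nonincreasing and convex in every coordinate. See \cite[Sections 3 and 5]{MSS2}.

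\begin{lemma}\label{lem:barrier}
Let $z$ be above the roots of a real stable $p$. Suppose that $\Phi^j_p(z)\le\phi$, $c\ge0$ and $c\phi<1$. Define $q$ and $z'$ in either of the following ways:
\begin{enumerate}
\item $q=(1-c\,\partial_j)p$ and $z'=z+\delta e_j$, for any $\delta\ge c/(1-c\phi)$;
\item $q=(1+c\,\partial_j)p$ and $z'=z-\delta e_j$, for $\delta=c(1-c\phi)$.
\end{enumerate}
Then $z'$ is above the roots of $q$, and $\Phi_q^i(z')\le\Phi_p^i(z)$ for every $i$.
\end{lemma}

\begin{proof}
The first case is \cite[Lemmas 5.9 and 5.10]{MSS2}, after rescaling $z_j$. We prove the second.

For any $w\ge z$, the polynomial $x\mapsto p(w+xe_j)$ has only real roots $-\lambda_l<0$, and $\sum_l1/\lambda_l=\Phi_p^j(w)\le\phi$. Since $\delta\phi<1$, every $\lambda_l$ exceeds $\delta$. Hence $z'$ is above the roots of $p$, and therefore of $q=p\cdot(1+c\,\Phi_p^j)$. Taking $w=z$,
\[
\Phi_p^j(z')=\sum_l\frac1{\lambda_l-\delta}\le\frac\phi{1-\delta\phi}\le\frac\phi{1-c\phi},
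\qquad\text{so}\qquad\frac c{1+c\,\Phi_p^j(z')}\ge\delta.
\]
Using $\partial_i\Phi_p^j=\partial_j\Phi_p^i\le0$ and then convexity,
\[
\Phi_q^i(z')=\Phi_p^i(z')+\frac{c\,\partial_j\Phi_p^i(z')}{1+c\,\Phi_p^j(z')}\le\Phi_p^i(z')+\delta\,\partial_j\Phi_p^i(z')\le\Phi_p^i(z).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:assign}}\label{sec:assign}

We work in the space of pairs $(g,\boldsymbol\beta)$ with $g\in\R^n$ and $\E_\omega\beta_\omega=0$. Let $B_i$ be the quadratic form $\E_\omega\ip{v_i}{\beta_\omega}^2$ on the second component. Then
\[
B_i\succeq0,\qquad\sum_iB_i\preceq I,\qquad\Tr B_i\le N\|v_i\|^2.
\]
Choose all the seeds $\omega(i,j)$ independently and uniformly, and define
\[
u_{ij}(g,\boldsymbol\beta)=k_i^{-1/2}\big(g_i-\ip{v_i}{\beta_{\omega(i,j)}}\big).
\]
The sum of their squares is $\E_\omega\|g-V\beta_\omega\|_{W_\omega}^2$. Because $\E_\omega\beta_\omega=0$, the cross terms vanish in expectation:
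\[
\E[u_{ij}u_{ij}^\top]=\frac1{k_i}\big(e_ie_i^\top\oplus B_i\big).
\]
Put $b=s+r+a$ and $C=(a-1)I\oplus(bI-\sum_iB_i)$. The lemma asks for an outcome with $C+\sum u_{ij}u_{ij}^\top\succeq0$. By Theorem~\ref{thm:mss}, it suffices to prove $F(t)>0$ for $t\ge0$. For $t>1-a$ this holds because $tI+C\succ0$. So fix $t\in[0,1-a]$ and write $a'=a+t$.

\paragraph{Eliminating $g$.}
The determinant in Theorem~\ref{thm:mss} depends on the variables $z_{ij}$ only through $z_i=\sum_jz_{ij}/k_i$. It equals
\[
\prod_i(a'-1+z_i)\cdot p(z),\qquad\text{where }p(z)=\det\Big((b+t)I+\sum_i(z_i-1)B_i\Big).
\]
The operators belonging to row $i$ act as $(1+\partial_i/k_i)^{k_i}$. For a polynomial $f$ in one variable $x$, the product rule gives, at $x=0$,
\begin{align*}
\Big(1+\frac\partial k\Big)^k\big[(a'-1+x)f\big]&=(a'-1)\Big(1+\frac\partial k\Big)^kf+\Big(1+\frac\partial k\Big)^{k-1}f\\
&=a'\Big(1+\frac\partial k\Big)^{k-1}\Big(1-\frac{1-a'}{a'k}\,\partial\Big)f.
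\end{align*}
Therefore
\begin{equation}\label{eq:F}
F(t)=(a')^n\prod_{i=1}^n\Big(1+\frac{\partial_i}{k_i}\Big)^{k_i-1}(1-c_i\partial_i)\,p\,\Big|_{z=0},\qquad c_i=\frac{1-a'}{a'k_i}.
\end{equation}

\paragraph{Moving the barrier.}
Start at the point with every $z_i=1-r-a$. There the matrix defining $p$ is at least $sI$. So this point is above the roots of $p$, and $\Phi_p^i\le\phi_i:=N\|v_i\|^2/s$.

Apply the operators in \eqref{eq:F} one at a time using Lemma~\ref{lem:barrier}, which preserves all the bounds $\phi_i$. By the assumption on $k_i$,
\[
0\le c_i\le\frac1{\phi_i+1/r}\qquad\text{and}\qquad\frac{1+\phi_i}{k_i}\le a.
\]
The first inequality lets us apply $1-c_i\partial_i$ while raising $z_i$ by $r$. By the second, the $k_i-1$ operators $1+\partial_i/k_i$ lower $z_i$ by a total of
\[
\frac{k_i-1}{k_i}\Big(1-\frac{\phi_i}{k_i}\Big)\ge1-\frac{1+\phi_i}{k_i}\ge1-a.
\]
At the end, each coordinate is at most $(1-r-a)+r-(1-a)=0$. So the origin is above the roots of the final polynomial, and $F(t)>0$. \qed

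\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharpproof}

By Theorem~\ref{thm:efficient} we may assume that $\eps$ is below a small absolute constant. We may also assume $N>1/\eps$, since otherwise the bound allows us to read all $n$ labels. Set
\[
\eta=\eps^{1/4},\qquad N'=\Big\lceil\frac N{1-8\eta}\Big\rceil=(1+O(\eta))N,\qquad a=2\eps(1-C_1\eta),
\]
where $C_1$ is a large absolute constant. We build a list with $N'$ seeds and then discard its largest samples.

Let $\nu=n/N'$ and $\sigma=\sqrt d+\sqrt\nu$, and define
\[
q_i=\frac{\ell_i}{\sqrt d}+\frac{\sqrt\nu}n,\qquad f_i=\sqrt{q_i/\sigma}.
\]
Since $\sum_iq_i=\sigma$, the vector $f$ has unit norm. So $V=(1+\eta)^{-1/2}[X\mid\sqrt\eta f]$ has $\|V\|\le1$. With $s=\sqrt d/(2\sigma)$ and $r=\sqrt\nu/(2\sigma)$ we have $s+r=1/2$ and
\[
\frac{N'\|v_i\|^2}s+\frac1r\le2\sigma N'q_i+\frac{2\eta N'q_i}{\sqrt d}\le2(1+\eta)\sigma N'q_i.
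\]
Take $k_i=\lceil2(1+\eta)\sigma N'q_i/a\rceil$. The number being rounded is at least $1/a$, so rounding costs a factor of at most $1+a$.

Let $b=(1+\eta)(1/2+a)$, so that $a<b<1$. After rescaling the parameters, Lemma~\ref{lem:assign} gives an assignment with
\begin{equation}\label{eq:augmented}
\E_\omega\|g-X\beta_\omega-\tau_\omega f\|_{W_\omega}^2\ge(1-a)\|g\|^2+\E_\omega\|X\beta_\omega+\tau_\omega f\|^2-b\,\E_\omega\Big[\|\beta_\omega\|^2+\frac{\tau_\omega^2}\eta\Big]
\end{equation}
for all $g\in\R^n$ and all $\beta_\omega\in\R^d$, $\tau_\omega\in\R$ of mean zero.

\paragraph{The error.}
Let $X^\top g=0$, and let $\boldsymbol\beta$ be arbitrary, with mean $\bar\beta$. Apply \eqref{eq:augmented} to $g-X\bar\beta$, $\beta_\omega-\bar\beta$ and $\tau_\omega=0$:
\begin{align*}
\E_\omega\|g-X\beta_\omega\|_{W_\omega}^2&\ge(1-a)\big(\|g\|^2+\|\bar\beta\|^2\big)+(1-b)\big(\|\boldsymbol\beta\|^2-\|\bar\beta\|^2\big)\\
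&\ge(1-a)\|g\|^2+(1-b)\|\boldsymbol\beta\|^2.
\end{align*}
Since $\E_\omega\|g\|_{W_\omega}^2=\|g\|^2$, the list is well-balanced with parameter $\frac a{4(1-b)}=(1+O(\eta))\frac a2$.

\paragraph{The sizes.}
Let $D_\omega=\|f\|_{W_\omega}^2$, so $\E_\omega D_\omega=1$. The size of $W_\omega$ is at most
\[
\sum_i\frac{k_i}{N'}W_\omega(i,i)\le\frac{2(1+a)(1+\eta)\sigma^2}a\cdot D_\omega=(1+O(\eta))\frac{\sigma^2}\eps\cdot D_\omega.
\]
Let $H=\{\omega:D_\omega>1+\eta\}$ and $\pi=|H|/N'$. We bound $\pi$ by applying \eqref{eq:augmented} with $g=f$, $\beta_\omega=0$ and $\tau_\omega=\lambda(1_{\omega\in H}-\pi)$, where $\lambda=\eta^2/2$. As $\E_\omega\tau_\omega^2\le\lambda^2\pi$, this gives
\[
\E_\omega\big[(D_\omega-1)(1-\tau_\omega)^2\big]\ge-a-\lambda^2\pi/\eta.
\]
The function $(1-\tau_\omega)^2$ is constant on $H$ and on its complement, and it is smaller on $H$ by $\lambda(2-\lambda+2\lambda\pi)\ge\lambda$. Since $D_\omega-1$ has mean zero, the left side is at most $-\lambda\eta\pi$. Hence $\pi\eta^3/4\le a$, and $\pi\le8\eta$.

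So at least $N$ seeds lie outside $H$, and we keep $N$ of them. Their sizes are as claimed because $\sigma\le\sqrt d+\sqrt{n/N}$. By Lemma~\ref{lem:recovery} the error is at most $\frac{N'}N(1+O(\eta))\frac a2$, which is at most $\eps$ when $C_1$ is large enough. \qed

\section{Results for Individual Matrices}\label{sec:instance}

We prove the two parts of Theorem~\ref{thm:instance} separately.

\begin{proof}[Proof of Theorem~\ref{thm:instance}(1)]
Let $S_\omega$ be the set of rows read on seed $\omega$, and $p_i=\Pr_\omega[i\in S_\omega]$. We show that $p$ is feasible in \eqref{eq:sdp}. Fix a unit vector $\beta$, and put
\[
u=X\beta,\qquad c_i=\frac{1-p_i}{1+Np_i},\qquad T=\sum_i\frac{(1-p_i)^2}{1+Np_i}u_i^2.
\]
We must show that $T\le2\eps$. For independent standard Gaussians $\theta,\xi_1,\dots,\xi_N$, consider the labels
\[
y_i=c_iu_i\Big(\theta+\sum_{\omega:\,i\in S_\omega}\xi_\omega\Big).
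\]
Then $\E[\OPT]\le\E\|y\|^2=T$.

Fix $\omega$, and condition on $\theta+\xi_\omega$ and on all $\xi_{\omega'}$ with $\omega'\ne\omega$. This determines every label in $S_\omega$, and leaves $\theta$ with variance $1/2$. The quantity $\ip\beta{\beta^*}=\ip uy$ is now a known number plus $\theta\sum_{i\notin S_\omega}c_iu_i^2$. By Jensen's inequality, the expected squared error is at least
\[
\frac12\E_\omega\Big(\sum_{i\notin S_\omega}c_iu_i^2\Big)^2\ge\frac12\Big(\sum_i(1-p_i)c_iu_i^2\Big)^2=\frac{T^2}2.
\]
Thus $T^2/2\le\eps T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(2)]
Rows with $p_i\ge1/2$ get weight $1$ in every sample. There are at most $2\sum_ip_i$ of them. Split the other rows into $R=\{i:Np_i<1\}$, which get weight $0$, and the remaining set $J$. Feasibility gives
\[
\sum_{i\in R}x_ix_i^\top\preceq16\eps I,\qquad\sum_{i\in J}\frac{x_ix_i^\top}{Np_i}\preceq16\eps I.
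\]
For $i\in J$ let $\alpha_i^2=\min\{1,\eps Np_i\}$, so that $\sum_{i\in J}x_ix_i^\top/\alpha_i^2\preceq17I$. On triples $(g,\boldsymbol\beta,\boldsymbol\beta')$ with squared norm $\|g\|^2+\|\boldsymbol\beta\|^2+\|\boldsymbol\beta'\|^2$, define for $i\in J$
\[
u_{i,\omega}(g,\boldsymbol\beta,\boldsymbol\beta')=N^{-1/2}\big(\alpha_ig_i+\ip{x_i}{\beta_\omega}/\alpha_i+\ip{x_i}{\beta'_\omega}\big).
\]
Then $Q=\sum u_{i,\omega}u_{i,\omega}^\top$ satisfies $Q\preceq51I$ and $\Tr Q\le\eps N\sum_ip_i+18Nd$. Applying Theorem~\ref{thm:sparsify}(3) to $Q/51$ gives weights $W_\omega(i,i)$ with $\|Q_w-Q\|\le\sqrt\eps$, of which $O(N\sum_ip_i+Nd/\eps)$ are nonzero.

Evaluate $Q_w-Q$ between $(g,0,0)$ and $(0,\boldsymbol\beta,0)$, and also on $(0,0,\boldsymbol\beta)$. Adding the contribution of $R$, we obtain
\[
\big|\E_\omega[g^\top(W_\omega-I)X\beta_\omega]\big|\le5\sqrt\eps\|g\|\|\boldsymbol\beta\|,\qquad
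\E_\omega\|X\beta_\omega\|_{W_\omega}^2\ge(1-\sqrt\eps-16\eps)\|\boldsymbol\beta\|^2.
\]
When $X^\top g=0$, the left side of \eqref{eq:balanced} is therefore at least
\[
\tfrac12\|\boldsymbol\beta\|^2-10\sqrt\eps\|g\|\|\boldsymbol\beta\|\ge\tfrac14\big(\|\boldsymbol\beta\|^2-400\eps\|g\|^2\big).
\]
So the list is $100\eps$-well-balanced, and Lemma~\ref{lem:recovery} finishes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Divide $[n]$ into $d$ blocks of size $n_0=n/d$, and let the columns of $X$ be the normalized indicators of the blocks. Regression on $X$ asks for the mean of $y$ on each block, and missing one of these means by $\delta$ costs $n_0\delta^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

For the first part, fix a seed and answer every query with $0$. The output must be $0$, since $y=0$ has $\OPT=0$. Some block received $s\le m/d$ queries. Set $y=1$ on the unread rows of that block and $y=0$ elsewhere. Then $\OPT=s(1-s/n_0)$, while this seed has squared error $n_0(1-s/n_0)^2$. Hence $s>0$ and $\eps N\ge n_0/s-1\ge n/m-1$.

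The term $d$ comes from a standard Bayesian argument. Let $y$ be white Gaussian noise plus an independent $N(0,\tau^2)$ constant on each block, so $\E[\OPT]=n-d$. After $s_j$ queries to block $j$, adaptive or not, the posterior variance of its mean is
\[
\frac1{n_0^2}\Big(\frac{(n_0-s_j)^2}{s_j+\tau^{-2}}+n_0-s_j\Big).
\]
As $\tau\to\infty$ this tends to $1/s_j-1/n_0$. Since $\sum_js_j\le m$, convexity gives $\eps(n-d)\ge d(n/m-1)$. This proves the first part.

For the second part, take a block that receives at most $m/d$ queries on average, and let $S_\omega$ be the part of it read on seed $\omega$. At least half of the seeds have $|S_\omega|\le2m/d\le n_0/2$. Let $y=\theta\one+\sum_\omega\xi_\omega\one_{S_\omega}$ on this block and $y=0$ elsewhere, with $\theta$ and the $\xi_\omega$ independent standard Gaussians.

Condition as in Section~\ref{sec:instance}. For a seed with $|S_\omega|\le n_0/2$, the block mean is then Gaussian with variance at least $1/8$, so the estimate misses it by at least $0.04$ with probability at least $0.9$. Also $\E[\OPT]\le\sum_\omega|S_\omega|\le Nm/d$. Hence, with probability at least $0.45-0.1$, the squared error is at least $0.0016\,n_0$ while $\OPT\le10Nm/d$. This probability exceeds $0.1$, so $\eps\ge10^{-4}\,n/(mN)$. \qed

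\subsection{Proof of Theorem~\ref{thm:sharplower}}

Take a block on which the samples have the smallest average size, and call that average $m_0$. On this block the ERM is a weighted mean. Its weights form a nonnegative $N\times n_0$ matrix $P$ with row sums $1$ and $Nm_0$ nonzero entries. With $\rho=N/n_0$, the guarantee \eqref{eq:goal} for labels supported on the block gives
\begin{equation}\label{eq:gap}
\|P-\one\one^\top/n_0\|^2\le\rho\eps.
\end{equation}
It suffices to prove that $\eps m_0\ge(1-\eta)(1+\rho^{-1/2})^2$. We may assume $\eps m_0\le(1+\rho^{-1/2})^2$. Then $m_0/n_0\le2/(\eps n_0)+2/(\eps N)$, which is at most $\eta/2$ for large $C$.

\paragraph{Extreme values of $\rho$.}
The matrix in \eqref{eq:gap} has squared Frobenius norm at least $N(1/m_0-1/n_0)$ and rank at most $\min\{N,n_0\}$. So $\eps m_0\ge(1-\eta/2)\max\{1,1/\rho\}$. This suffices unless $\rho$ is bounded above and below by positive constants depending on $\eta$, which we now assume.

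Let $L$ be a large even integer depending on $\eta$, and $\zeta=1/L^2$. Below, $O(\cdot)$ hides constants depending on $\eta$. In particular $m_0=O(1/\eps)$.

\paragraph{A random walk.}
Let $c_i$ be the column sums of $P$. Consider the walk that moves from seed $\omega$ to row $i$ with probability $P_{\omega i}$, and from row $i$ to seed $\omega$ with probability $P_{\omega i}/c_i$. Start it at a row $Z_0$ drawn with probability $c_i/N$, and let $Z_1,\dots,Z_L$ be the next states. Each edge $e$ that it crosses has distribution $P_{\omega i}/N$, and therefore
\begin{equation}\label{eq:inverse}
\E[1/P_e]=m_0.
\end{equation}

Call an edge $(\omega,i)$ \emph{good} if $P_{\omega i}\ge\zeta/m_0$ and $|c_i-\rho|\le\zeta\rho$. The first condition fails with probability at most $\zeta$. A column failing the second has $c_i\le2(c_i-\rho)^2/(\zeta^2\rho)$, and \eqref{eq:gap} gives $\sum_i(c_i-\rho)^2\le\rho\eps N$. So each edge of the walk is good with probability at least $1-\zeta-O(\eps)$.

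The bipartite graph $\Gamma$ of good edges has maximum degree $O(1/\eps)$. A ball of radius $j\le L$ in $\Gamma$ thus has $O(\eps^{-j})$ vertices. Taking $C\ge L+1$, \eqref{eq:gap} shows that the submatrix of $P$ on any ball of radius $L$ has norm at most
\begin{equation}\label{eq:local}
\sqrt{\rho\eps}+O(\eps^{-L})/n_0=\sqrt{\rho\eps}+O(\eps).
\end{equation}

\paragraph{The walk moves outward.}
Fix $Z_0$, and let $r_j(x)$ be the probability that the first $j$ edges are good and $Z_j=x$. Since $P$ is nonnegative and $c_i\ge\rho/2$ on good edges, \eqref{eq:local} gives $\|r_j\|=O(\eps^{j/2})$. By the Cauchy--Schwarz inequality, the mass of $r_j$ on the ball of radius $j-2$ around $Z_0$ is $O(\eps)$.

Let $\mathcal G_j$ be the event that the first $j$ edges are good and $Z_j$ is at distance exactly $j$ from $Z_0$ in $\Gamma$. These events decrease with $j$. As $\Gamma$ is bipartite, we have shown that
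\[
\Pr[\mathcal G_L]\ge1-L\zeta-O(\eps).
\]

\paragraph{The test vectors.}
Let $q_j(x)=\Pr[\mathcal G_j,\ Z_j=x\mid Z_0]$. The $q_j$ have disjoint supports. So the vectors
\[
\varphi=\sum_{j\le L\text{ even}}\sqrt{q_j}\quad\text{on the rows},\qquad\psi=\sum_{j\le L\text{ odd}}\sqrt{q_j}\quad\text{on the seeds}
\]
both have squared norm at most $L/2+1$.

Consider a good edge $e$ from a vertex $x$ at distance $j$ to a vertex $x'$ at distance $j+1$, with transition probability $\kappa$. Then $q_{j+1}(x')\ge q_j(x)\kappa$, so $e$ contributes at least $q_j(x)\kappa\cdot P_e/\sqrt\kappa$ to $\psi^\top P\varphi$. The factor $P_e/\sqrt\kappa$ equals $\sqrt{P_e}$ when $x$ is a seed, and is at least $\sqrt{(1-\zeta)\rho P_e}$ when $x$ is a row. All other contributions are nonnegative.

For the edge $e$ crossed at any fixed step, H\"older's inequality and \eqref{eq:inverse} give
\[
\E\big[\sqrt{P_e}\cdot1_{\mathcal G_L}\big]\ge\Pr[\mathcal G_L]^{3/2}/\sqrt{m_0}.
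\]
Sum over the $L$ steps, average over $Z_0$, and compare with \eqref{eq:local}:
\[
\frac L2\cdot\frac{1+\sqrt{(1-\zeta)\rho}}{\sqrt{m_0}}\cdot\Big(1-\frac1L-O(\eps)\Big)^{3/2}\ \le\ \E[\psi^\top P\varphi]\ \le\ \Big(\frac L2+1\Big)\big(\sqrt{\rho\eps}+O(\eps)\big).
\]
For $L$ large and then $\eps$ small, this gives $\eps m_0\ge(1-\eta)(1+\rho^{-1/2})^2$. The whole list has average size at least $dm_0$, and $d(1+\rho^{-1/2})^2=(\sqrt d+\sqrt{n/N})^2$. \qed

\begin{thebibliography}{MSS15b}

\bibitem[BDM13]{BDM13} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. \emph{IEEE Trans. Inform. Theory}, 59(10), 2013.

\bibitem[BDM14]{BDM14} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem[BSS12]{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

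\bibitem[CEG95]{CEG} R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Inform. Process. Lett.}, 53(1), 1995.

\bibitem[CHS16]{CHS} M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms}, 12(1), 2016.

\bibitem[CNW16]{CNW} M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.

\bibitem[CP19]{CP} X. Chen and E. Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019. arXiv:1711.10051.

\bibitem[DC23]{DC} M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

\bibitem[FL96]{FL} K. Feng and W.-C. W. Li. Spectra of hypergraphs and applications. \emph{J. Number Theory}, 60(1), 1996.

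\bibitem[GW97]{GW} O. Goldreich and A. Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. \emph{Random Structures Algorithms}, 11(4), 1997.

\bibitem[Hoo05]{Hoory} S. Hoory. A lower bound on the spectral radius of the universal cover of a graph. \emph{J. Combin. Theory Ser. B}, 93(1), 2005.

\bibitem[JSS26]{JSS} A. Jadbabaie, A. Saberi, and S. Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

\bibitem[KU26]{KU} D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

\bibitem[LS15]{LS} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.

\bibitem[Mah11]{Mah} M. W. Mahoney. Randomized algorithms for matrices and data. \emph{Found. Trends Mach. Learn.}, 3(2), 2011.

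\bibitem[MSS15a]{MSS1} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182(1), 2015.

\bibitem[MSS15b]{MSS2} A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182(1), 2015.

\bibitem[RT00]{RT} J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.}, 13(1), 2000.

\bibitem[ST18]{ST} N. Srivastava and L. Trevisan. An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In \emph{SODA}, 2018.

\end{thebibliography}

\end{document}
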